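# Error Correction and Causal Structure in Partially Observed Cointegrated Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the long-run matrix of a cointegrated vector autoregression reveals about causal structure when some processes are unmeasured. For any recursive structural VAR and almost all error variances, we prove that a weakly exogenous variable appearing in a cointegrating relation is a cause of an adjusting variable, and that the relation survives interventions on it. This requires no faithfulness assumption and no restriction on the latent processes. For the exogenous-trend models of Hoover and Johansen, extended to longer lags, we then give a sound and complete graphical criterion. The generic rank of every submatrix of every marginal long-run matrix equals a maximum flow, minus the number of visible hidden trends. The proof uses the Galois group of spectral factorization to replace the solution of the Riccati equation by a generic matrix.

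## 1 Introduction

A cointegration analysis reports which combinations of trending variables are stationary, and which variables adjust when those combinations are out of equilibrium. A variable that does not adjust is called *weakly exogenous*, and is often read as driving the others. Malinsky and Spirtes [13] close their study of structure learning under stochastic trends by asking how such information could be used, and what could be learned about the latent processes. Hoover [7] proposes to infer causal order from weak exogeneity in subsets of the variables. Both programs need a counterpart of d-separation, that is, a rule saying which long-run restrictions a causal graph imposes once variables are omitted. The obstacle is that omitting variables makes the adjustment coefficients depend on the solution of a matrix Riccati equation.

We prove two theorems. Theorem 1 runs from data to structure: it shows that weak exogeneity has causal content under arbitrary latent confounding, throughout the model class of [13]. Theorem 2 runs from structure to data: for models with exogenous trends, it finds all generic zero and rank restrictions on submatrices of all marginal long-run matrices. It decides each of them in polynomial time.

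After some background, we motivate the first theorem with a small example. We then construct the flow network, state the second theorem and apply it to several graphs. Complete proofs are in the supplement that follows the conclusion.

## 2 Background

For a matrix $M$, $M_{AB}$ is the submatrix with rows $A$ and columns $B$. A dot stands for all rows or all columns. The lag operator is $L$.

### 2.1 Structural VAR models with hidden processes

Let $X_t$ collect all processes, measured or not. Starting from fixed initial values,

$$\Gamma(L)X_t=\varepsilon_t,\qquad \Gamma(z)=\Gamma_0-\Gamma_1z-\dots-\Gamma_pz^p. \tag{1}$$

We make the following assumptions, as in [13].

**A1** The errors are i.i.d. $N(0,\Omega)$, where $\Omega=\operatorname{diag}(\omega)$ is positive definite. The matrix $\Gamma_0$ has unit diagonal and is triangular in some ordering.

**A2** Differences are stable: $(1-z)\Gamma(z)^{-1}$ has no pole in the closed unit disc.

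We call $X_{j,t-r}$ a *parent* of $X_{i,t}$ if it enters the equation for $X_{i,t}$. For $j\neq i$ we then write $j\to i$. This graph on processes may have cycles. In error-correction form, (1) reads

$$\Gamma_0\Delta X_t=\Pi X_{t-1}+\sum_{r=1}^{p-1}B_r\Delta X_{t-r}+\varepsilon_t,\qquad \Pi=-\Gamma(1). \tag{2}$$

Row $i$ of $\Pi$ is the *structural long-run equation* of process $i$.

The analyst retains a set $S$ of processes, $x_t=X_{S,t}$. The others form the *hidden* set $H$, whether they are unmeasurable or just left out. A *hidden path* is a directed path whose vertices are all hidden, except the last.

### 2.2 Marginal error-correction models

As $t\to\infty$, the coefficients of the best predictor of $x_t$ from its past converge. The limiting prediction error is $\nu_t=\Phi(L)x_t$, where $\Phi$ is rational and has no pole in the closed unit disc. Equivalently,

$$\Delta x_t=\Pi^Sx_{t-1}+\sum_{r\ge1}B^S_r\Delta x_{t-r}+\nu_t,\qquad \Pi^S=-\Phi(1).$$

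The row space of $\Pi^S$ is the cointegration space of $x_t$. Supplement A establishes these facts.

Following [8, 9], process $a$ is *weakly exogenous in $S$* if row $a$ of $\Pi^S$ is zero. Otherwise it *adjusts*. Let $\alpha_\perp$ be a matrix whose columns form a basis of the left kernel of $\Pi^S$. The common trends cumulate $\alpha_\perp'\nu_t$. If row $a$ of $\alpha_\perp$ is zero, innovations to $a$ have no permanent effect, and $a$ is *purely adjusting*.

The closest work is by Hoover [7] and Johansen [9]. Hoover explores, largely through particular graphs, what weak exogeneity reveals in irreducibly cointegrated subsets, a notion due to Davidson [2]. Johansen expresses the marginal adjustment coefficients of first-order models through the Kalman filter, and derives conditions for weak exogeneity from these expressions. Lopetuso and Clements [12] study when weak exogeneity can be read causally, and show that omitted variables can defeat such readings.

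Two other lines of work are related. Separation criteria for Granger non-causality [3, 14] concern the vanishing of all lag coefficients, so they miss restrictions that hold only for their sum. Trek separation [15] determines the ranks of covariance submatrices. Unlike $\Pi^S$, these are rational functions of the parameters.

## 3 The causal content of weak exogeneity

Weak exogeneity can certainly mislead. Let $T_t$ be a hidden random walk and $Z_t$ hidden white noise, and let

$$a_t=T_{t-1}+Z_t+\varepsilon_{a,t},\qquad b_t=T_{t-1}+2Z_t+\varepsilon_{b,t}.$$

Write $R$ for the covariance of the two composite errors. The Kalman gain for $T$ is proportional to $(1,1)R^{-1}$. Along a constant path of observations the estimate of $T$ is not revised, so the gain annihilates the columns of $\Pi^S$. These columns are therefore proportional to

$$R(1,-1)'=(\omega_a-\omega_Z,\;-2\omega_Z-\omega_b)'.$$

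When $\omega_a=\omega_Z$, the series are cointegrated and only $b$ adjusts, although neither causes the other.

This example needs an exact coincidence among the variances. Our first theorem says that every such example does.

**Theorem 1.** *Fix any coefficients satisfying A1 and A2. For Lebesgue-almost every $\omega$, the following holds for every $S$. Let $W$ be the set of weakly exogenous processes in $S$, and let $E=S\setminus W$. Let $E^+$ consist of $E$ and the hidden processes with a hidden path to $E$. Then every cointegrating vector $\beta$ of $x_t$, extended by zeros on $H$, is a linear combination of the structural long-run equations of $E^+$.*

Three consequences follow directly.

1. **Causation.** If $w\in W$ and $\beta_w\ne0$, then $w$ enters an equation of $E^+$. Hence $w$ is an ancestor of an adjusting variable.

2. **Invariance.** By (2), $\beta'x_{t-1}$ equals a finite linear combination of differences and of errors in $E^+$. This identity uses only the equations of $E^+$. So $\beta'x_t$ stays bounded in mean square under any change to the other equations that keeps the differences bounded in mean square. This is the long-run part of super exogeneity [4].

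3. **Effects.** Suppose $E=\{y\}$ and $\beta_y\neq0$. If an intervention holds each $w\in W$ at a level $\bar x_w$ and the means converge, then the mean of $y$ tends to $-\sum_w\beta_w\bar x_w/\beta_y$. The cointegrating coefficients are then long-run causal effects.

The theorem permits contemporaneous effects, feedback through hidden processes, unit roots generated by feedback, and exact cancellations among coefficients.

## 4 A network-flow approach

We now ask which restrictions on $\Pi^S$ a given graph implies. We use the following model.

**B1** $\Gamma_0=I$. Each process $j$ has its own lags $1,\dots,p_j$ as parents, for some $p_j\geq1$, and enters no equation at a longer lag.

**B2** The processes in a set $\mathcal T$ are *trends*. Their only parents are their own lags, with coefficients summing to one. The polynomial $\det\Gamma(z)/(1-z)^{|\mathcal T|}$ has no zero in the closed unit disc.

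The graph is otherwise arbitrary. Its coefficients and positive variances range over a nonempty open subset of an affine space, and "almost every" refers to Lebesgue measure on that space. When all $p_j=1$, this is the exogenous-trend model of [7, 9] with independent errors.

### 4.1 The adjustment network

Discard the hidden processes that are not ancestors of $S$, since they do not affect $x_t$. Join each remaining hidden process to each of its children, and call the connected components *districts*. For a district $D$, write $S_D=S\cap D$, $H_D=H\cap D$ and $\mathcal T_D=\mathcal T\cap H_D$.

Let $\tau_D$ be the largest number of vertex-disjoint hidden paths from $\mathcal T_D$ to $S_D$. It counts the hidden trends that are separately visible in $D$. Put $\tau=\sum_D\tau_D$.

**Definition 4.1.** The *adjustment network* has vertices $u_a$ and $\nu_a$ for $a\in S$, vertices $s_{j,r}$ and $\eta_{j,r}$ for $j\in H$ and $1\le r\le p_j$, and $\tau_D$ *sinks* for each district $D$. Write $[i]=\nu_i$ if $i$ is retained and $[i]=s_{i,1}$ if $i$ is hidden. There are four kinds of arcs.

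- *Causal arcs.* For each $i\notin\mathcal T$, draw $s_{j,r}\to[i]$ if $X_{j,t-r}$ is a hidden parent of $X_{i,t}$. Also draw $u_b\to[i]$ if some lag of $b\in S$ is a parent of $X_{i,t}$, including when $b=i$.
- *Shift arcs.* Draw $s_{j,r}\to s_{j,r+1}$ for $r<p_j$.
- *Evidence arcs.* Draw $\nu_a\to\eta_{j,r}$ whenever $s_{j,r}\to\nu_a$.
- *Revision arcs.* Within each district, draw an arc from every $\eta$-vertex to every sink and to every $s$-vertex, except the *trend vertices* $s_{j,1}$ with $j\in\mathcal T_D$.

For $A,B\subseteq S$, let $\lambda(A,B)$ be the largest number of vertex-disjoint directed paths that start at a trend vertex or a $u_b$ with $b\in B$, and end at a sink or a $\nu_a$ with $a\in A$.

The network describes a forecaster. A forecast error is evidence about the hidden parents of that variable, and the evidence revises every hidden estimate in the district. In a steady state a trend may be estimated at any level, so trends are sources. Its estimate cannot keep being revised, and the sinks enforce this.

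### 4.2 Soundness and completeness of the criterion

**Theorem 2.** *Assume A1, B1 and B2. For almost every parameter value, every $S$, and all $A,B\subseteq S$,*

$$\operatorname{rank}\Pi^S_{AB}=\lambda(A,B)-\tau.$$

Thus each entry, row or minor of a marginal long-run matrix either vanishes almost everywhere or is nonzero almost everywhere. A maximum-flow computation decides which. For instance, the level of $b$ is absent from the equation for $\Delta a$ exactly when $\lambda(\{a\},\{b\})=\tau$.

For hypotheses about adjustment alone, the flow reduces to a matching. Let $\mu(A)$ be the largest number of members of $A$ that can be assigned distinct hidden parents $X_{j,t-r}$. Different lags of one process count as distinct.

**Corollary 3.** *Under the assumptions of Theorem 2, for almost every parameter value and all $A\subseteq S\setminus\mathcal T$,*

$$\operatorname{rank}(\alpha_\perp)_{A\cdot}=\sum_D\min\{\tau_D,\mu(A\cap D)\}.$$

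*Moreover, a non-trend process $a\in S_D$ is*

1. *weakly exogenous if and only if $\mu(S_D\setminus\{a\})<\tau_D$;*
2. *purely adjusting if and only if $D$ contains no hidden trend.*

## 5 Examples

All models here are first order unless noted. The letters $T$ and $Z$ denote hidden trends and hidden stationary autoregressions.

**Adjustment without causation.** In $T\to a\to b$, the districts are $\{T,a\}$ and $\{b\}$. So $a$ is weakly exogenous and $b$ is purely adjusting. Adding $a\leftarrow Z\to b$ merges the districts and gives $\mu(\{b\})=1=\tau$. Now $a$ adjusts to its disequilibrium with $b$, although $b$ does not cause it.

**Weak exogeneity despite confounding.** Let $T_1$ be a parent of $a,b,c$, and $T_2$ a parent of $c$. Then $\mu(\{a,b\})=1<2=\tau$, so $c$ is weakly exogenous even though $a\leftarrow T_1\to c$ is open.

Now add a process $Z$ whose only child is $a$. Then $\mu(\{a,b\})=2$, and $c$ adjusts. The same happens if, instead, $T_1$ has a second lag that enters the equation of $a$. Hence no complete criterion can use only the latent projection, or only the graph on processes.

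**Counting stationary confounders.** Suppose that $h$ exogenous hidden processes are parents of all retained processes, and that there are no other edges between processes. For disjoint $A,B$ of size at least $h$, we find $\lambda(A,B)=h+\tau$, so $\Pi^S_{AB}$ has rank $h$. Cointegration rank counts the trends among the $h$ processes. The two ranks together count the stationary ones.

**Which trends cause which measured processes.** Suppose the hidden processes are exactly the trends, and each has two children with no other trend parent. The graph among retained processes is arbitrary. Corollary 3 gives $\operatorname{rank}(\alpha_\perp)_{A\cdot}=\mu(A)$.

Two nonzero rows of $\alpha_\perp$ are then proportional exactly when the two processes have the same single trend parent. So classes of two or more proportional rows correspond to the trends. Pick one row from each such class. These rows form a basis, and $T_j\to a$ holds exactly when replacing the $j$th of them by row $a$ again gives a basis.

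## 6 Conclusion

Outside a null set of error variances, weak exogeneity in a cointegrating relation implies causation and invariance, whatever the latent structure. With exogenous trends, one flow network gives all generic zero and rank restrictions on submatrices of marginal long-run matrices. This supplies the graphical criterion needed by the program of [7].

Both results concern the population model with unrestricted lag length. They do not bound a nonzero adjustment coefficient away from zero, and we have not developed finite-sample tests. Theorem 2, unlike Theorem 1, does not cover contemporaneous edges or unit roots created by feedback. Those cases remain open, as does a description of the graphs that share all their flow values.

## Supplement

### A The steady-state filter

Let $s_t$ stack the lagged hidden values, up to the longest lag of each. The reduced form of (1) is

$$s_{t+1}=F_0s_t+M_0\varepsilon_t+(\text{known}),\qquad x_t=J_0s_t+N\varepsilon_t+(\text{known}),$$

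where the known terms are linear in past values of $x$. Let $U$ be the largest $F_0$-invariant subspace of $\ker J_0$. Let $\pi$ be the quotient map by $U$, and $m$ the dimension of the quotient. Define $F,J,M$ by $F\pi=\pi F_0$, $J\pi=J_0$ and $M=\pi M_0$.

The quotient system has three properties.

- The pair $(F,J)$ is observable, by construction.
- $R=N\Omega N'$ is positive definite, because the reduced-form errors have nonsingular covariance.
- The state is controllable from the part of its noise orthogonal to $N\varepsilon_t$. That noise has full rank on the newest hidden values, and the rest of $s_t$ is a shift register.

Under these conditions, whatever the eigenvalues of $F$, the Kalman prediction covariance and gain converge to limits $P$ and $K$. All eigenvalues of $F_c=F-KJ$ lie in the open unit disc, and $P$ is the only solution of the algebraic Riccati equation with this property [1, 10].

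The derivative of the Riccati equation at $P$ is the invertible map $V\mapsto V-F_cVF_c'$. By the implicit function theorem, $\Pi^S$ is real analytic in $\omega$.

The filter with gain $K$ defines $\Phi$. Its error is $\nu_t=G(L)\varepsilon_t$, where

$$G(z)=N+zJ(I-zF_c)^{-1}(M-KN).$$

In steady state this error is white, with covariance $\Sigma=JPJ'+R$. Therefore

$$G(z)=\Phi(z)\,(\Gamma(z)^{-1})_{S\cdot},\qquad G(z)\Omega G(1/z)'=\Sigma. \tag{3}$$

In particular, $G(1)\Gamma(1)v=\Phi(1)v_S$ for every vector $v$.

Put $\Psi(z)=N+zJ(I-zF)^{-1}M$. Then $G=(I+zJ(I-zF)^{-1}K)^{-1}\Psi$. For a set $I$ of $|S|$ columns, taking determinants gives

$$\det G_{\cdot I}=m_I/\chi,\qquad m_I(z)=\det(I_m-zF)\det\Psi(z)_{\cdot I},\qquad \chi(z)=\det(I_m-zF_c).$$

Each $m_I$ is a polynomial of degree at most $m$, since it is the determinant of $\left(\begin{smallmatrix}I_m-zF&-zM_{\cdot I}\\ J&N_{\cdot I}\end{smallmatrix}\right)$. It does not depend on $\omega$. By (3), $G(1)$ has full row rank, so *its row space and kernel do not depend on $\omega$*. With $\omega^I=\prod_{i\in I}\omega_i$, the Cauchy–Binet formula gives

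$$\det\Sigma\cdot\chi(z)\chi(1/z)=\sum_I\omega^I\,m_I(z)\,m_I(1/z). \tag{4}$$

Finally, $\beta$ is cointegrating when $\beta'(\Gamma^{-1})_{S\cdot}$ has no pole at $1$. By A2 and (3), each row of $\Phi(1)$ has this property. Conversely, (3) gives

$$\beta'=\beta'(\Gamma(z)^{-1})_{S\cdot}\,\Omega\, G(1/z)'\,\Sigma^{-1}\Phi(z).$$

For cointegrating $\beta$ we may evaluate this at $z=1$, which puts $\beta'$ in the row space of $\Phi(1)$.

### B Proof of Theorem 1

Fix $W\subseteq S$. By analyticity, the rows $W$ of $\Pi^S$ vanish either on a null set of $\omega$ or for every $\omega$. There are finitely many pairs $(S,W)$, so it suffices to treat the second case. We may assume $E\ne\emptyset$, since otherwise $\Pi^S=0$.

We must show that $\Gamma(1)_{E^+\cdot}\,v=0$ implies $\Phi(1)v_S=0$. Suppose this fails for some $v$. Then $e=\Gamma(1)v$ vanishes on $E^+$. For every $\omega$, the vector $\nu=G(1)e$ satisfies $\nu\ne0$ and $\nu_W=0$.

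Among the vectors in $e+\ker G(1)$ that vanish on $E^+$, replace $e$ by one with minimal support $I_0$. This leaves $\nu$ unchanged, and the columns $I_0$ of $G(1)$ are linearly independent. Set $\omega_i=\kappa$ for $i\in I_0$ and $\omega_i=1$ otherwise, and let $\kappa\to\infty$. Define

$$\hat G=G_{E\cdot}-\Sigma_{EW}\Sigma_{WW}^{-1}G_{W\cdot},\qquad \Xi_\kappa=\Sigma_{EE}-\Sigma_{EW}\Sigma_{WW}^{-1}\Sigma_{WE}.$$

These are the limiting error filter and error covariance for predicting $x_{E,t}$ from $x_{W,t}$ and all earlier $x$.

**Step 1: $\Xi_\kappa$ converges.** The error covariance of any fixed linear predictor is nondecreasing in $\kappa$. So is the optimal one, $\Xi_\kappa$.

The equations of $E^+$ involve only processes in $E^+\cup W$. Apply the filter of Supplement A to these equations alone, treating the values of $W$ as known inputs. This requires no stability of the subsystem. The resulting prediction error is a stable filter of $\varepsilon_{E^+}$, so its covariance does not depend on $\kappa$. Hence $\Xi_\kappa$ is bounded.

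**Step 2: a bound in mean square.** Apply the predictor designed for $\kappa$ to data generated with $\kappa/2$. It cannot beat the optimal predictor. Writing $\oint$ for the average over the unit circle, we get

$$\Xi_{\kappa/2}\preceq\Xi_\kappa-\frac\kappa2\oint\hat G_{\cdot I_0}\hat G_{\cdot I_0}^{\,*}.$$

By Step 1, $\oint\|\hat Ge\|^2=o(1/\kappa)$.

**Step 3: a bound at $z=1$.** Divided by $\kappa^{|I_0|}$, the right side of (4) converges uniformly near $1$ to

$$\sum_{I\supseteq I_0}m_I(z)m_I(1/z).$$

This is positive at $1$, because the columns $I_0$ extend to a column basis of $G(1)$. So for large $\kappa$, a fixed disc around $1$ contains no zero of $\chi$. The eigenvalues of $F_c$ therefore stay away from $1$, and $|\chi(1)|$ is bounded away from zero.

Also, $|\chi|\le2^m$ on the unit circle, and $\chi\hat Ge$ is a vector of polynomials of degree at most $m$. Thus

$$|\chi(1)|^2\,\|\hat G(1)e\|^2\le(m+1)\,4^m\oint\|\hat Ge\|^2=o(1/\kappa).$$

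**Step 4: the contradiction.** Since $\nu_W=0$, we have $\nu_E=\hat G(1)e$. Since $\Xi_\kappa\succeq\Xi_1\succ0$, Step 3 gives

$$\nu'\Sigma^{-1}\nu=\nu_E'\,\Xi_\kappa^{-1}\nu_E=o(1/\kappa).$$

Choose $c$ in the row space of $G(1)$ with $c'e=1$. The choice can be made independently of $\kappa$. Write $c'=\ell'G(1)$. By the Cauchy–Schwarz inequality and (3),

$$1=(\ell'\nu)^2\le(\ell'\Sigma\ell)(\nu'\Sigma^{-1}\nu)=(c'\Omega c)(\nu'\Sigma^{-1}\nu)=O(\kappa)\,o(1/\kappa).$$

This is impossible. ∎

### C Proof of Theorem 2

Outside a null set, the free parameters are algebraically independent over $\mathbb Q$. We assume this, and let $\mathbb F$ be the field they generate. We use two known results.

**Path lemma** [15, 16]. *Let the arcs of a finite directed graph carry algebraically independent weights, with weighted adjacency matrix $\mathcal A$. The submatrix of $(I-\mathcal A)^{-1}$ leading from one vertex set to another has rank equal to the largest number of vertex-disjoint directed paths from the first set to the second.* Loops are allowed, since a loop only rescales the arcs into its vertex.

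**Monodromy** [6]. *Let the coefficients of a polynomial depend polynomially on complex parameters. Continue its roots around a loop of parameter values on which the degree is constant and the roots are distinct. The resulting permutation belongs to the Galois group over the field of rational functions of the parameters.*

The plan is to compute enough of the Galois group of (4) to show that the Riccati solution imposes no hidden rank conditions. The path lemma then finishes the proof.

#### C.1 The spectral polynomial of a district

Under B1, the states and errors of different districts are independent once the known terms are removed. So the filter splits over districts, and (4) holds in each. In this subsection we fix a district with $H_D\ne\emptyset$, and all matrices refer to it. We choose bases so that $F$ and $J$ have entries in $\mathbb F$.

Here $R=\Omega_{S_DS_D}$ is diagonal. Put $Q=M\Omega M'$, $\Lambda=J'R^{-1}J$ and $Y=F_cP$. The usual Kalman formulas become

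$$K=YJ'R^{-1},\qquad F_c=F-Y\Lambda=F(I+P\Lambda)^{-1},\qquad P=YF'+Q. \tag{5}$$

Let $d_D(z)$ be $z^m$ times the right side of (4).

**Lemma 4.**

(a) *$F_0$ is invertible, and its eigenvalue $1$ is semisimple with multiplicity $|\mathcal T_D|$. Also, $U\subseteq\ker(I-F_0)$ and $\dim U=|\mathcal T_D|-\tau_D$.*

(b) *The polynomial $d_D$ has degree $2m$ and is irreducible over $\mathbb F$.*

(c) *For every root $\zeta$ of $d_D$, some automorphism over $\mathbb F$ of the joint splitting field of all the district polynomials exchanges $\zeta$ and $1/\zeta$ and fixes all other roots.*

*Proof.* For $I\subseteq D$ with $|I|=|S_D|$, put $n_I(z)=\det\Gamma(z)_{D\setminus I,\,H_D}$. We have

$$\Psi=\big(-\Gamma_{S_DH_D}\Gamma_{H_DH_D}^{-1},\ I_{|S_D|}\big),\qquad \det\Gamma_{H_DH_D}(z)=\det(I-zF_0).$$

The identity for complementary minors gives

$$n_I(z)=\pm\det\big((I-zF_0)|_U\big)\,m_I(z). \tag{6}$$

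*Claim: the functions $n_I(z)n_I(1/z)$ have no common zero $z_0\notin\{0,1\}$.*

Suppose $z_0$ is one. Taking $I=S_D$ shows that $\det\Gamma_{H'H'}(z_0)\det\Gamma_{H'H'}(1/z_0)=0$ for $H'=H_D$. Choose a minimal $H'\subseteq H_D$ with this property. Then $z_0$ is algebraic over the field generated by the coefficients of $\Gamma_{H'H'}$. Consequently each relation $n_I(z_0)n_I(1/z_0)=0$ holds identically in the remaining free coefficients.

Take a shortest hidden path from $H'$ to $S_D$, say from $j$ to $a$. Let $I=(S_D\setminus\{a\})\cup\{j\}$. Specialize the remaining coefficients as follows:

- set $\Gamma_{ii}=1-z$ for hidden $i\notin H'$;
- put coefficient $1$ on one lag of each edge of the path;
- set the other remaining coefficients between distinct processes to zero.

Expanding the determinant along the rows of the path gives

$$n_I(z)=\pm z^k(1-z)^l\det\Gamma_{H'\setminus j,\,H'\setminus j}(z)$$

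for some $k,l\geq0$. By minimality of $H'$, this is nonzero at both $z_0$ and $1/z_0$. The claim follows.

*(a)* The polynomial $\det\Gamma_{H_DH_D}$ has full degree $\sum_{j\in H_D}p_j$, and a zero of order exactly $|\mathcal T_D|$ at $1$. To see this, factor out the trend rows and specialize the coefficients between distinct processes to zero. Hence $F_0$ is invertible. Since $\Gamma_{H_DH_D}(1)$ has $|\mathcal T_D|$ zero rows, the eigenvalue $1$ is semisimple.

By (6) and the claim, $F_0|_U$ has no other eigenvalue. So $U=\ker(I-F_0)\cap\ker J_0$. Vectors in $\ker(I-F_0)$ are parametrized by the levels of the trends. On them, $J_0$ acts as the matrix of path sums along hidden paths from $\mathcal T_D$ to $S_D$, with coefficients summed over lags. By the path lemma, this matrix has rank $\tau_D$.

*(b)* By (a) and (5), $F_c$ is invertible. By (4), $d_D$ then has degree $2m$ and $d_D(0)\ne0$. Also $d_D(1)\ne0$, because $\chi(1)\ne0$.

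Regard the variances as indeterminates, so that $d_D\in\mathbb C[z,\omega]$. By the claim and the two values just noted, $d_D$ has no nonconstant factor in $\mathbb C[z]$.

Now $d_D$ is homogeneous in $\omega$, and has degree at most one in each $\omega_i$. In a nontrivial factorization, the two factors would be homogeneous in disjoint nonempty sets of variances. There would then be a nonempty proper subset $D_1\subset D$ such that $|I\cap D_1|$ is the same for all $I$ with $m_I\ne0$.

The set $I=S_D$ has $m_I\neq0$. So does $I=(S_D\setminus\{a\})\cup\{j\}$ whenever $j$ has a hidden path to $a$, since then $\Psi_{aj}\ne0$. Each such pair $j,a$ would therefore lie both inside or both outside $D_1$. These pairs connect $D$, which is a contradiction. Gauss's lemma now gives irreducibility over $\mathbb F$.

*(c)* By (6), $d_D$ is obtained from $\sum_I\omega^In_I(z)n_I(1/z)$ by dividing by $[(1-z)(1-1/z)]^{|\mathcal T_D|-\tau_D}$ and multiplying by $z^m$. Its coefficients are therefore integer polynomials in the parameters of the equations in $D$, and we may give those parameters complex values. Write $d_D(z)=z^mf(w)$, where $w=z+1/z$.

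Choose $\tau_D$ disjoint hidden paths from $\mathcal T_D$ to $S_D$. If $\mathcal T_D=\emptyset$, choose instead one edge from $H_D$ to $S_D$. Put coefficient $1$ on one lag of each chosen edge, and set all other coefficients between distinct processes to zero. Give variance $0$ to the interior vertices of the paths, leave the variances of their first vertices free, and give variance $1$ to all other vertices.

The sum $\sum_I\omega^In_I(z)n_I(1/z)$ then factors. A path with first vertex $j$ contributes

$$\omega_j+\prod_{i\text{ hidden, on the path}}\Gamma_{ii}(z)\Gamma_{ii}(1/z). \tag{7}$$

A hidden process $i$ on no path contributes $\Gamma_{ii}(z)\Gamma_{ii}(1/z)$. Exactly $|\mathcal T_D|-\tau_D$ trends lie on no path, so the division removes exactly their unit-root factors.

We have $(1-\rho z)(1-\rho/z)=-\rho\,(w-\rho-1/\rho)$. The own-lag coefficients can thus place the $w$-roots of $\Gamma_{ii}(z)\Gamma_{ii}(1/z)$ anywhere, except that a trend must have one root at $2$. In (7) even this restriction disappears. Any monic polynomial $\varphi$ equals $\varphi(2)+(\varphi-\varphi(2))$, the second term has a root at $2$, and $\omega_j$ supplies the constant.

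We can therefore give $f$ exactly $m$ distinct roots, none equal to $2$, with one root of one factor (7) equal to $-2$. Move the corresponding $\omega_j$ around a small circle centred at its chosen value. That simple root is a local coordinate for $\omega_j$, so it winds once around $-2$. The other roots stay in small discs that avoid $\pm2$.

The map $z\mapsto z+1/z$ is a double cover branched only over $\pm2$. So the loop exchanges one reciprocal pair of roots of $d_D$ and fixes the rest. Other districts have disjoint parameters, and their roots do not move.

By the monodromy result, this exchange lies in the Galois group over the complex rational function field. It therefore also lies in the Galois group over $\mathbb F$. By (b), that group is transitive on the roots of $d_D$. Conjugation gives the exchange at every root. ∎

#### C.2 The Riccati solution acts as a generic matrix

Write $Y_D$ and $m_D$ for the matrix $Y$ and dimension $m$ of district $D$.

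**Lemma 5.** *Let $\mathcal L$ be a finite-dimensional complex vector space defined over $\mathbb F$, and let $\phi_D,\psi_D:\mathcal L\to\mathbb C^{m_D}$ be linear maps defined over $\mathbb F$. Consider the system*

$$\phi_D(v)=Y_D\,\psi_D(v)\quad\text{for all }D. \tag{8}$$

*Its solution space has the smallest dimension attainable by any choice of $m_D\times m_D$ matrices in place of the $Y_D$.*

The proof uses Vaughan's eigenvector description of the Riccati solution [17]. The exchanges in Lemma 4 are the root flips familiar from nonfundamental representations [11]. The final counting argument is in the spirit of maximum-rank matrix completion [5].

*Proof.* Within a district, define the matrix over $\mathbb F$

$$\Theta=\begin{pmatrix}I&0\\Q&F\end{pmatrix}^{-1}\begin{pmatrix}F'&-\Lambda\\0&I\end{pmatrix}.$$

By (5), $F_c'=F'-\Lambda Y'$ and $Y'=PF_c'=(Q+FY')F_c'$. Hence

$$\Theta\begin{pmatrix}I\\Y'\end{pmatrix}=\begin{pmatrix}I\\Y'\end{pmatrix}F_c'. \tag{9}$$

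A Schur complement calculation gives

$$\det F\cdot\det(\Theta-zI)=\det(F'-zI)\det(I-zF)\,\frac{\det\big(\Psi(z)\Omega\Psi(1/z)'\big)}{\det R}=\frac{(-1)^md_D(z)}{\det R}.$$

By Lemma 4(b), $\Theta$ has $2m$ distinct eigenvalues, all conjugate over $\mathbb F$. So there is a vector $g$ of polynomials over $\mathbb F$ such that the vectors $g(\zeta)$, as $\zeta$ runs over the roots of $d_D$, form an eigenbasis.

Call a root *stable* if $|\zeta|<1$. By (4), the stable roots are the $m$ eigenvalues of $F_c$. By (9), their eigenvectors span the column space of $(I,Y)'$. Define the linear forms

$$\ell_\zeta(v)=g(\zeta)'\begin{pmatrix}\phi_D(v)\\-\psi_D(v)\end{pmatrix}.$$

Then (8) says that $\ell_\zeta(v)=0$ for all stable roots of all districts. The vanishing of all $2m_D$ forms of a district means that $\phi_D(v)=\psi_D(v)=0$. An automorphism $\sigma$ over $\mathbb F$ sends $\ell_\zeta$ to $\ell_{\sigma\zeta}$ and preserves linear dependence.

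Call a district *dependent* if one of its stable forms $\ell_\zeta$ occurs with nonzero coefficient in a linear relation among the stable forms of all districts. Such a relation involves only dependent districts.

Let $\zeta'$ be any stable root of that same district. Some automorphism sends $\zeta$ to $\zeta'$. It maps the set of all stable roots to a set containing one member of each reciprocal pair. Composing it with exchanges from Lemma 4(c), we may assume that it preserves the stable roots and still sends $\zeta$ to $\zeta'$.

Therefore $\ell_{\zeta'}$ is a combination of the other stable forms of dependent districts. Apply the exchange at $\zeta'$, which fixes those other forms. It shows that $\ell_{1/\zeta'}$ is also a combination of them.

It follows that the stable forms of the dependent districts cut out exactly

$$\mathcal L_0=\{v:\phi_D(v)=\psi_D(v)=0\text{ for all dependent }D\}.$$

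The remaining stable forms occur in no relation. So the solution space of (8) has dimension

$$\dim\mathcal L_0-\sum_{D\text{ not dependent}}m_D.$$

For any other matrices $Y_D$, the equations of the dependent districts hold throughout $\mathcal L_0$. Each other district imposes at most $m_D$ conditions. The dimension therefore cannot be smaller. ∎

#### C.3 From the filter to the network

Matrices now refer to all districts together. Let $C$ have the rows of $-\Gamma_{HS}(1)$ in positions $(j,1)$ and zeros elsewhere. Evaluate the filter equations at $z=1$. This shows that $\nu=\Phi(1)u$ if and only if some $s$ satisfies

$$\nu=\Gamma_{SS}(1)u-J_0s,\qquad \pi\xi=YJ'R^{-1}\nu,\qquad\text{where }\ \xi=(I-F_0)s-Cu. \tag{10}$$

Since $I-F_c$ is invertible, $u$ determines $s$ modulo $U$.

Require that $u$ be supported on $B$ and that $\nu_A=0$. By Lemma 4(a), the solutions $(u,s,\nu)$ of (10) then form a space of dimension

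$$|B|-\operatorname{rank}\Pi^S_{AB}+|\mathcal T\cap H|-\tau. \tag{11}$$

By Lemma 5, this dimension is unchanged if the blocks of $Y$ are replaced by matrices of indeterminates. We now compute it a second way.

**Removing the quotient.** Consider a hidden trend $j$. Its coefficients sum to one and it has no other parents, so $\xi_{j,1}$ is a fixed linear combination of $\xi_{j,2},\dots,\xi_{j,p_j}$. If $p_j=1$, this means $\xi_{j,1}=0$.

By a dimension count, these relations define the range of $I-F_0$. By Lemma 4(a), that range meets $U$ trivially, and its image in the quotient has codimension $\tau_D$ in each district. So we can choose a basis of each district's quotient in which $\pi\xi=(\xi^\circ,0)$. Here $\xi^\circ$ lists the coordinates other than those of the trend vertices, and there are $\tau_D$ zeros.

A change of basis leaves an indeterminate $Y_D$ generic. Also $J_0'=\pi'J'$ and $\pi'$ is injective, so the matrices $YJ'$ are exactly the matrices $\tilde YJ_0'$ with $\tilde Y$ block diagonal. Split the rows of $\tilde Y$ into $Y_1$ and $Y_2$ according to $(\xi^\circ,0)$. Then (10) becomes

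$$\nu=\Gamma_{SS}(1)u-J_0s,\qquad \eta=J_0'R^{-1}\nu,\qquad \xi^\circ=Y_1\eta,\qquad 0=Y_2\eta. \tag{12}$$

These are the linear equations of the adjustment network. The vertices $u_b$ and the trend vertices are free inputs, and $Y_2\eta$ gives the values at the sinks.

**Separating the two copies of $J_0$.** The causal arcs and the evidence arcs both carry entries of $J_0$, so the path lemma does not yet apply. Eliminate $\eta$ from (12). The coefficient matrix then has one block consisting of columns of $\tilde YJ_0'R^{-1}$. Neither $\tilde Y$ nor $R$ occurs anywhere else.

By the Laplace and Cauchy–Binet expansions, each minor of the coefficient matrix has the form

$$\sum_{I_1,I_2,I_3}\pm\,\frac{\det\tilde Y_{I_1I_2}}{\omega^{I_3}}\;\det(J_0)_{I_3I_2}\;c_{I_1I_3},$$

where $c_{I_1I_3}$ is a minor of the matrix with that block set to zero.

The nonzero functions $\det\tilde Y_{I_1I_2}/\omega^{I_3}$ share no monomials. So the sum vanishes exactly when every term has a zero factor. This condition is unchanged if the displayed $J_0$ is replaced by an independent copy with the same zero pattern. We may thus give the evidence arcs independent weights.

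**Counting paths.** All arc weights are now algebraically independent, except that the shift arcs have weight $1$. The shift arcs form disjoint paths. Any generic weighting can therefore be brought to this form by rescaling vertices, which changes no rank.

By the path lemma, the map from the inputs to $\nu_A$ and the sinks has rank $\lambda(A,B)$. So the solution space has dimension

$$|B|+|\mathcal T\cap H|-\lambda(A,B).$$

Comparison with (11) proves Theorem 2. ∎

### D Proof of Corollary 3

Let $A\subseteq S\setminus\mathcal T$. We first show that

$$\lambda(A,S)=|A|+\sum_D\min\{\tau_D,\mu(S_D\setminus A)\}.$$

For the lower bound, take the arcs $u_a\to\nu_a$ for $a\in A$. Add paths $u_i\to\nu_i\to\eta_{j,r}\to\text{sink}$ along a matching of $S_D\setminus A$, for as long as sinks remain.

For the upper bound, stop each path at its first target vertex. At most $|A|$ paths end in $\nu_A$. Every other path ends with $\nu_i\to\eta_{j,r}\to\text{sink}$ for some $i\notin A$. In district $D$, these endings form a matching of size at most $\tau_D$.

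Theorem 2 now gives

$$\operatorname{rank}\Pi^S_{A\cdot}=|A|-\tau+\sum_D\min\{\tau_D,\mu(S_D\setminus A)\}.$$

Taking $A=\{a\}$ proves part 1.

A retained trend forms a district by itself and has a zero row in $\Pi^S$. The formula for $\alpha_\perp$ therefore follows from the general identity

$$\operatorname{rank}(\alpha_\perp)_{A\cdot}=|A|-\operatorname{rank}\Pi^S+\operatorname{rank}\Pi^S_{S\setminus A,\,\cdot}.$$

For part 2, apply that formula with $A=\{a\}$. If $D$ contains a hidden trend, then $\tau_D\ge1$ and every member of $S_D$ has a hidden parent, so the rank is $1$. Otherwise it is $0$. ∎
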